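# A Short Proof of the Ng–Tan Theorems on D-Gap Functions for Nonsmooth Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** For a variational inequality defined by a locally Lipschitz map $F$ on $\mathbb R^n$, Ng and Tan gave sufficient conditions for a stationary sequence of the generalized D-gap function to be minimizing, and for a minimizing sequence to be stationary. We give a short proof of both theorems under their original hypotheses, and of the underlying formula for the Clarke generalized gradient. The value of $F$ is treated as an independent variable. The resulting function is continuously differentiable and has a global quadratic bound on its Taylor remainder. This bound replaces the nonsmooth calculus of max-functions, the perturbation estimates for the maximizers and the general theorem on minimizing sequences used in the original proof.

**Keywords** Variational inequalities · D-gap functions · Clarke generalized gradient · Minimizing sequences · Stationary sequences

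## 1 Introduction

Fix a nonempty closed convex set $P\subset\mathbb R^n$ and a locally Lipschitz map $F:\mathbb R^n\to\mathbb R^n$. The variational inequality problem asks for a point $x^*\in P$ with $F(x^*)^T(x-x^*)\ge0$ for all $x\in P$; see [1] for background.

Merit functions turn this into a minimization problem. Those considered here are built from a continuously differentiable function $\phi:\mathbb R^n\times\mathbb R^n\to[0,+\infty)$, with partial gradients $\nabla_1\phi$ and $\nabla_2\phi$. We assume that there are $\zeta,K>0$ such that, for all $x,x',\tau\in\mathbb R^n$,

- (C1) $\phi(x,\tau)=0$ exactly when $x=\tau$;
- (C2) $\phi(x',\tau)\ge\phi(x,\tau)+\nabla_1\phi(x,\tau)^T(x'-x)+\zeta\|x'-x\|^2$;
- (C3) $\|\nabla_1\phi(x',\tau)-\nabla_1\phi(x,\tau)\|\le K\|x'-x\|$;
- (C4) $\nabla_1\phi(x,\tau)+\nabla_2\phi(x,\tau)=0$.

The model is the quadratic case $\phi(x,\tau)=\frac12\|x-\tau\|^2$. For $\gamma>0$, the regularized gap function [2, 3] is

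$$f_\gamma(\tau):=\max_{x\in P}\{F(\tau)^T(\tau-x)-\gamma\phi(x,\tau)\}.\tag{1}$$

By strong concavity, the maximum is attained at a single point $\pi_\gamma(\tau)$. Fix $\beta>\alpha>0$. The D-gap function [4, 5] and its infimum are

$$g:=f_\alpha-f_\beta,\qquad g_{\inf}:=\inf_{\tau\in\mathbb R^n}g(\tau)\ge0.$$

Fukushima and Pang [6] compared the minimizing and stationary sequences of $g$ for smooth $F$ in the quadratic case. Ng and Tan [7] extended their work to the present setting in the next two theorems. The terminology is recalled in Sect. 2. For a sequence $(\tau_k)$ we write

$$d_k:=\pi_\beta(\tau_k)-\pi_\alpha(\tau_k).$$

**Theorem 1.1** ([7, Theorem 1.1]) *Let $(\tau_k)$ be a stationary sequence of $g$ for which $\bigcup_k\partial F(\tau_k)$ and $(g(\tau_k))$ are bounded. Each of the following conditions implies that $(\tau_k)$ is minimizing.*

(i) *$d_k\to0$.*

(ii) *For every $\mu>g_{\inf}$ there are $r>0$ and $\delta:(0,+\infty)\to(0,+\infty)$, with $\liminf_{t\to t^*}\delta(t)>0$ for every $t^*>0$, such that*

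$$d_k^T\eta\,d_k\ge\delta\big(g(\tau_k)-\mu\big)\|d_k\|^r\quad\text{whenever } g(\tau_k)>\mu\text{ and }\eta\in\partial F(\tau_k).\tag{2}$$

In [7], inequality (2) is imposed for all $k$, with the positive part of $g(\tau_k)-\mu$ as the argument of $\delta$. That hypothesis implies the one above.

**Theorem 1.2** ([7, Theorem 1.2]) *Let $(\tau_k)$ be a minimizing sequence of $g$. Each of the following conditions implies that $(\tau_k)$ is stationary.*

(i) *$g_{\inf}=0$, and some sequence $(\eta_k)$ with $\eta_k\in\partial F(\tau_k)$ is bounded.*

(ii) *The set $\bigcup_k\partial F(\tau_k)$ is bounded, and $\partial F$ is uniformly upper semicontinuous near $(\tau_k)$.*

Both theorems depend on a formula for $\partial g$ (Theorem 4.1 below). Xu [8] found it in the quadratic case with $\beta=1/\alpha$, and the general case is in [7, Theorem 4.1]. It was treated again by Li and Ng [9, Theorem 3.1]. In the quadratic case, Li, Meng and Yang [10] recover it from formulas involving subderivatives and coderivatives.

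The only proof of Theorems 1.1 and 1.2 in full generality that we know is the original one. Most of it is spent on three tasks:

- It derives perturbation estimates for $\pi_\gamma(\tau)$ in $\gamma$ and in $\tau$ [7, Propositions 2.2 and 2.3].
- It bounds the Clarke derivative of a difference of nonsmooth max-functions by a measure-theoretic argument, and then shows that the bound is exact for $g$ [7, Sects. 3 and 4].
- For Theorem 1.2(ii), it carries uniform (semi)continuity from $\partial F$ to $F$, to $\pi_\gamma$ and to $\partial g$, in order to apply a result of Huang, Ng and Penot [11, Lemma 3.4].

We need none of these. We write $g(\tau)=G(\tau,F(\tau))$, where $G$ does not depend on $F$, and prove directly that

$$|G(z+e)-G(z)-\nabla G(z)^Te|\le L\|e\|^2,\qquad\forall z,e\in\mathbb R^{2n}.\tag{3}$$

We then make two choices of $e$. A step along $-\nabla G$ bounds $\nabla G$ in terms of $G$, and this replaces the estimates for the maximizers. A step along the graph of $F$ gives a single inequality that yields both the upper estimate for $\partial g$ and Theorem 1.2(ii). From nonsmooth analysis we quote only the basic properties of $\partial F$ and the mean-value theorem, which [7] also uses.

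Viewing a merit function as a function of two vector variables is familiar for complementarity problems; see [12, 13]. The derivative of a maximum is the subject of Danskin's theorem [14], and controlling optimal values by quadratic growth is a standard method [15]. Our contribution is to use the global estimate (3) in place of all three tasks above.

Section 2 contains the definitions and the quoted facts. The function $G$ is studied in Sect. 3, the formula for $\partial g$ is derived in Sect. 4, and the two theorems are proved in Sect. 5.

## 2 Notations and Preliminary Results

Vectors carry the Euclidean norm and matrices the operator norm. The closed unit ball of $\mathbb R^{n\times n}$ is $\overline B$. For a locally Lipschitz $\theta:\mathbb R^n\to\mathbb R$, Clarke's directional derivative and generalized gradient [16] are

$$\theta^\circ(\tau,v):=\limsup_{y\to\tau,\ t\downarrow0}\frac{\theta(y+tv)-\theta(y)}t,\qquad
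\partial\theta(\tau):=\{\xi:\xi^Tv\le\theta^\circ(\tau,v)\ \ \forall v\}.$$

Where $F$ is differentiable, $\nabla F$ denotes the matrix whose columns are the gradients of the components of $F$. The generalized Jacobian $\partial F(\tau)$ is the convex hull of all limits of sequences $\nabla F(y_i)$ with $y_i\to\tau$. The opposite convention on transposes would not change the hypotheses of Theorems 1.1 and 1.2.

We use two textbook facts [16, Propositions 2.6.2 and 2.6.5].

- (J1) The set $\partial F(\tau)$ is nonempty, compact and convex. For each $\varepsilon>0$, one has $\partial F(y)\subset\partial F(\tau)+\varepsilon\overline B$ for all $y$ near $\tau$.
- (J2) If a convex set of matrices contains $\partial F(y'')$ for every $y''$ in the segment $[y,y']$, then it contains a matrix $A$ with $F(y')-F(y)=A^T(y'-y)$.

**Definition 2.1** A sequence $(\tau_k)$ is *minimizing* for $g$ if $g(\tau_k)\to g_{\inf}$. It is *stationary* if one can choose $\xi_k\in\partial g(\tau_k)$ with $\xi_k\to0$.

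**Definition 2.2** The map $\partial F$ is *uniformly upper semicontinuous near* $(\tau_k)$ if for each $\varepsilon>0$ there are $\rho>0$ and $k_0$ such that $\partial F(y)\subset\partial F(\tau_k)+\varepsilon\overline B$ whenever $k\ge k_0$ and $\|y-\tau_k\|\le\rho$.

As observed in [5], $\phi$ depends only on $x-\tau$. Indeed, $s\mapsto\phi(x-s\tau,\tau-s\tau)$ has zero derivative by (C4), so

$$\phi(x,\tau)=\psi(x-\tau),\qquad\text{where }\psi:=\phi(\cdot,0)\ge0.$$

By (C1)–(C3), $\psi(0)=0$, the gradient $\nabla\psi$ is $K$-Lipschitz, and

$$\psi(y')\ge\psi(y)+\nabla\psi(y)^T(y'-y)+\zeta\|y'-y\|^2,\qquad\forall y,y'\in\mathbb R^n.\tag{4}$$

## 3 A Smooth Difference of Max Functions

We replace $F(\tau)$ in (1) by a free vector $u$. For $z=(\tau,u)\in\mathbb R^{2n}$ and $\gamma\in\{\alpha,\beta\}$, put

$$\Phi_\gamma(x,z):=u^T(\tau-x)-\gamma\psi(x-\tau),\qquad h_\gamma(z):=\max_{x\in P}\Phi_\gamma(x,z),\qquad G:=h_\alpha-h_\beta.$$

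Since $\Phi_\alpha\ge\Phi_\beta$, we have $G\ge0$. Let $x_\gamma$ be the unique maximizer of $\Phi_\gamma(\cdot,z)$ on $P$. Suppressing the dependence on $z$, set

$$p_\gamma:=\nabla\psi(x_\gamma-\tau),\qquad w:=\alpha p_\alpha-\beta p_\beta,\qquad d:=x_\beta-x_\alpha.$$

The first-order optimality condition at $x_\gamma$ reads

$$(u+\gamma p_\gamma)^T(x-x_\gamma)\ge0,\qquad\forall x\in P.\tag{5}$$

**Proposition 3.1** *There are constants $L,C>0$ such that the following hold on all of $\mathbb R^{2n}$.*

(i) *$G$ is continuously differentiable, $\nabla G=(w,d)$, and (3) holds.*

(ii) *$\frac1{4L}\big(\|w\|^2+\|d\|^2\big)\le G\le C\big(\|w\|^2+\|d\|^2\big)$.*

(iii) *$w^Td\ge0$.*

*Proof* (i) Fix $z$ and $e$. By (4) and (5),

$$\Phi_\gamma(x,z)\le h_\gamma(z)-\gamma\zeta\|x-x_\gamma\|^2,\qquad\forall x\in P.\tag{6}$$

The gradient $\nabla_z\Phi_\gamma(x,z)=(u+\gamma\nabla\psi(x-\tau),\ \tau-x)$ is Lipschitz in each of $x$ and $z$, with constant $\ell:=\gamma K+2$. Its value at $(x_\gamma,z)$ is $q_\gamma:=(u+\gamma p_\gamma,\ \tau-x_\gamma)$. The classical mean-value theorem therefore gives

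$$|\Phi_\gamma(x,z+e)-\Phi_\gamma(x,z)-q_\gamma^Te|\le\ell\big(\|x-x_\gamma\|+\|e\|\big)\|e\|.\tag{7}$$

To bound $h_\gamma(z+e)$ from below, take $x=x_\gamma$ in (7). To bound it from above, combine (6) with (7) and maximize over $s=\|x-x_\gamma\|$. The result is

$$-\ell\|e\|^2\le h_\gamma(z+e)-h_\gamma(z)-q_\gamma^Te\le\ell\|e\|^2+\max_{s\ge0}\big(\ell s\|e\|-\gamma\zeta s^2\big)=\Big(\ell+\frac{\ell^2}{4\gamma\zeta}\Big)\|e\|^2.$$

Since $q_\alpha-q_\beta=(w,d)$, subtraction shows that $G$ is differentiable with $\nabla G=(w,d)$, and that (3) holds with $L$ independent of $z$ and $e$. By (3), each partial derivative of $G$ is a uniform limit of continuous difference quotients, and so is continuous.

(ii) With $e=-\nabla G(z)/(2L)$, inequality (3) gives

$$0\le G(z+e)\le G(z)-\frac{\|\nabla G(z)\|^2}{4L},$$

which is the lower bound. For the upper bound, put $y=x_\alpha-\tau$. Taking $y'=0$ in (4), we get $\psi(y)\le p_\alpha^Ty-\zeta\|y\|^2\le\|p_\alpha\|^2/(4\zeta)$. Hence

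$$G(z)\le\Phi_\alpha(x_\alpha,z)-\Phi_\beta(x_\alpha,z)=(\beta-\alpha)\psi(y)\le\frac{\beta-\alpha}{4\zeta}\|p_\alpha\|^2.$$

The bound follows, because

$$(\beta-\alpha)\|p_\alpha\|=\|\beta(p_\alpha-p_\beta)-w\|\le\beta K\|d\|+\|w\|.$$

(iii) By (5),

$$w^Td=(u+\alpha p_\alpha)^T(x_\beta-x_\alpha)+(u+\beta p_\beta)^T(x_\alpha-x_\beta)\ge0.\qquad\square$$

*Remark 3.1* Part (iii) and the comparison $G\le(\beta-\alpha)\psi(x_\alpha-\tau)$ are known, with the same proofs; see [5] and [7, Lemmas 2.3 and 2.4]. The upper bound in (ii) is an inequality of Polyak–Łojasiewicz type. It is a quantitative form of a limiting argument in [7, Sect. 5].

## 4 Generalized Gradient of the D-Gap Function

By construction $g(\tau)=G(\tau,F(\tau))$, so $g$ is locally Lipschitz. At $z=(\tau,F(\tau))$, the vectors $w$ and $d$ become

$$w(\tau)=\beta\nabla_2\phi(\pi_\beta(\tau),\tau)-\alpha\nabla_2\phi(\pi_\alpha(\tau),\tau),\qquad d(\tau)=\pi_\beta(\tau)-\pi_\alpha(\tau).$$

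Both are continuous in $\tau$ by Proposition 3.1(i). The next lemma is (3) applied along the graph of $F$.

**Lemma 4.1** *Let $\tau,y,v\in\mathbb R^n$ with $\|v\|\le1$, and let $t>0$ and $0<\varepsilon\le1$. Suppose that $\partial F(\tau)\subset M\overline B$, and that $\partial F(y')\subset\partial F(\tau)+\varepsilon\overline B$ for all $y'\in[y,y+tv]$. Then*

$$\frac{g(y+tv)-g(y)}t\le\max_{\eta\in\partial F(\tau)}v^T\big(w(y)+\eta\,d(y)\big)+\varepsilon\|d(y)\|+L(M+2)^2t.\tag{8}$$

*Proof* By (J2), $F(y+tv)-F(y)=t(\eta+E)^Tv$ for some $\eta\in\partial F(\tau)$ and $\|E\|\le\varepsilon$. Apply (3) with $z=(y,F(y))$ and $e=t(v,(\eta+E)^Tv)$. Here $G(z+e)=g(y+tv)$, $\|e\|\le(M+2)t$, and

$$\nabla G(z)^Te=t\,v^T\big(w(y)+\eta\,d(y)+E\,d(y)\big).\qquad\square$$

**Theorem 4.1** *For every $\tau\in\mathbb R^n$,*

$$\partial g(\tau)=w(\tau)+\partial F(\tau)\,d(\tau).\tag{9}$$

*Proof* The right side of (9) is compact and convex. It therefore suffices to show that, for each unit vector $v$,

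$$g^\circ(\tau,v)=\max_{\eta\in\partial F(\tau)}v^T\big(w(\tau)+\eta\,d(\tau)\big).$$

Given $\varepsilon\in(0,1]$, (J1) shows that (8) holds for $y$ near $\tau$ and small $t$. Letting $y\to\tau$ and $t\downarrow0$, and then $\varepsilon\downarrow0$, gives "$\le$".

Conversely, let $y_i\to\tau$ and $\nabla F(y_i)\to\eta$. By the ordinary chain rule,

$$\nabla g(y_i)=w(y_i)+\nabla F(y_i)\,d(y_i)\to w(\tau)+\eta\,d(\tau).$$

Choose $t_i\in(0,1/i)$ so that $(g(y_i+t_iv)-g(y_i))/t_i$ is within $1/i$ of $v^T\nabla g(y_i)$. It follows that $g^\circ(\tau,v)\ge v^T(w(\tau)+\eta\,d(\tau))$. This inequality passes to convex combinations of such matrices $\eta$, which gives "$\ge$". $\square$

*Remark 4.1* Once $G$ is known to be continuously differentiable, (9) is also an instance of Clarke's chain rule [16, Theorem 2.6.6]. The direct proof costs little, since Lemma 4.1 is needed again below.

## 5 Minimizing and Stationary Sequences

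Write $w_k:=w(\tau_k)$, and note that $d_k=d(\tau_k)$. Proposition 3.1 gives

$$\frac{\|w_k\|^2+\|d_k\|^2}{4L}\le g(\tau_k)\le C\big(\|w_k\|^2+\|d_k\|^2\big),\qquad w_k^Td_k\ge0.\tag{10}$$

*Proof of Theorem 1.1* By stationarity and (9), there are $\eta_k\in\partial F(\tau_k)$ with

$$\xi_k:=w_k+\eta_kd_k\to0.$$

Assume (i). Since $(\eta_k)$ is bounded, $w_k=\xi_k-\eta_kd_k\to0$. By (10), $0\le g_{\inf}\le g(\tau_k)\to0$, so $(\tau_k)$ is minimizing.

Assume (ii), and suppose that $(\tau_k)$ is not minimizing. After passing to a subsequence, $g(\tau_k)$ converges to some $g^*>g_{\inf}$. Fix $\mu\in(g_{\inf},g^*)$ and the corresponding $r$ and $\delta$. There is $c>0$ with $\delta(g(\tau_k)-\mu)\ge c$ for all large $k$. By (10), $(d_k)$ is bounded. For large $k$, (2) and (10) thus give

$$c\|d_k\|^r\le d_k^T\eta_kd_k\le d_k^T\xi_k\to0.$$

So $d_k\to0$ along the subsequence. The first case then yields $g^*=0$, contradicting $g^*>g_{\inf}\ge0$. $\square$

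*Remark 5.1* The reduction of case (ii) to case (i) is that of [7]. In case (i) we did not use the boundedness of $(g(\tau_k))$, so that assumption can be omitted there.

*Proof of Theorem 1.2* Assume (i). Then $g(\tau_k)\to0$, so $w_k\to0$ and $d_k\to0$ by (10). The vectors $w_k+\eta_kd_k$ therefore tend to $0$, and they belong to $\partial g(\tau_k)$ by (9).

Assume (ii). By (10), $(d_k)$ is bounded. Choose $M$ with $\|d_k\|\le M$ and $\partial F(\tau_k)\subset M\overline B$ for all $k$. Let $\xi_k$ be the element of least norm in the compact convex set $\partial g(\tau_k)$. Put $v_k:=-\xi_k/\|\xi_k\|$, or $v_k:=0$ if $\xi_k=0$. Since $\xi_k^T\xi\ge\|\xi_k\|^2$ for all $\xi\in\partial g(\tau_k)$, formula (9) gives

$$\max_{\eta\in\partial F(\tau_k)}v_k^T(w_k+\eta\,d_k)\le-\|\xi_k\|.$$

Given $\varepsilon\in(0,1]$, take $\rho$ and $k_0$ from Definition 2.2 and set $t:=\min\{\rho,\varepsilon\}$. For $k\ge k_0$, Lemma 4.1 applies with $y=\tau=\tau_k$ and $v=v_k$. As $g(\tau_k+tv_k)\ge g_{\inf}$, it yields

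$$\|\xi_k\|\le\frac{g(\tau_k)-g_{\inf}}t+\big(M+L(M+2)^2\big)\varepsilon.$$

The first term tends to $0$, because $t$ does not depend on $k$. Since $\varepsilon$ is arbitrary, $\xi_k\to0$, and $(\tau_k)$ is stationary. $\square$

*Remark 5.2* The direction $v_k$ is the classical steepest descent direction of nonsmooth optimization; compare [17]. General results passing from minimizing to stationary sequences under uniform continuity assumptions are given in [11, 18].

## References

1. Facchinei, F., Pang, J.S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
2. Fukushima, M.: Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. Math. Program. **53**, 99–110 (1992)
3. Wu, J.H., Florian, M., Marcotte, P.: A general descent framework for the monotone variational inequality problem. Math. Program. **61**, 281–300 (1993)
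4. Peng, J.M.: Equivalence of variational inequality problems to unconstrained minimization. Math. Program. **78**, 347–355 (1997)
5. Yamashita, N., Taji, K., Fukushima, M.: Unconstrained optimization reformulations of variational inequality problems. J. Optim. Theory Appl. **92**, 439–456 (1997)
6. Fukushima, M., Pang, J.S.: Minimizing and stationary sequences of merit functions for complementarity problems and variational inequalities. In: Complementarity and Variational Problems, pp. 91–104. SIAM, Philadelphia (1997)
7. Ng, K.F., Tan, L.L.: D-gap functions for nonsmooth variational inequality problems. J. Optim. Theory Appl. **133**, 77–97 (2007)
8. Xu, H.F.: Regularized gap functions and D-gap functions for nonsmooth variational inequalities. Appl. Optim. **47**, 153–176 (2001)
9. Li, G., Ng, K.F.: Error bounds of generalized D-gap functions for nonsmooth and nonmonotone variational inequality problems. SIAM J. Optim. **20**, 667–690 (2009)
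10. Li, M.H., Meng, K.W., Yang, X.Q.: Kurdyka–Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems. J. Glob. Optim. (2025), doi:10.1007/s10898-025-01558-6; arXiv:2212.02759
11. Huang, L.R., Ng, K.F., Penot, J.P.: On minimizing and critical sequences in nonsmooth optimization. SIAM J. Optim. **10**, 999–1019 (2000)
12. Mangasarian, O.L., Solodov, M.V.: Nonlinear complementarity as unconstrained and constrained minimization. Math. Program. **62**, 277–297 (1993)
13. Tseng, P., Yamashita, N., Fukushima, M.: Equivalence of complementarity problems to differentiable minimization: a unified approach. SIAM J. Optim. **6**, 446–460 (1996)
14. Danskin, J.M.: The theory of max-min, with applications. SIAM J. Appl. Math. **14**, 641–664 (1966)
15. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
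16. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
17. Goldstein, A.A.: Optimization of Lipschitz continuous functions. Math. Program. **13**, 14–22 (1977)
18. Chou, C.C., Ng, K.F., Pang, J.S.: Minimizing and stationary sequences of constrained optimization problems. SIAM J. Control Optim. **36**, 1908–1936 (1998)
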